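# Minimax Recovery Error of Randomized Subspace Methods with Three or More Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the minimizer of a ridge-regularized smooth convex loss can be recovered from a few passes over the data matrix. The adaptive subspace method of Lacotte and Pilanci takes three passes. Its relative error is of order $\varepsilon_1$, a normalized Frobenius norm of the spectral tail, provided that $\varepsilon_1$ is small. Under the same condition, we give a three-pass method with error of order $\varepsilon_2\varepsilon_3\le\varepsilon_1^2$, where $\varepsilon_t$ is the normalized Schatten-$2t$ norm of the tail. More generally, we obtain an explicit rate for every number of passes $p\ge3$, every spectral tail and every regularization level. We prove a lower bound for all randomized algorithms based on block matrix products. It matches this rate up to factors depending on $p$ in the error and the sketch size, and up to a logarithmic factor which is absent for flat spectra and for the usual polynomial decays.

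## I. Introduction

When a data matrix is too large for fast memory, the cost of fitting a model depends mainly on how often the matrix is read. We consider the program

$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\Big\{f(Ax)+\frac\lambda2\|x\|^2\Big\},\tag{1}$$

where $A\in\mathbb R^{n\times d}$ and $f$ is convex and $\mu$-smooth. We ask how small the relative error $\|\widehat x-x^*\|/\|x^*\|$ can be made with a given number of passes and a given sketch size.

Lacotte and Pilanci [1], extending their work with Pavone [2], minimize (1) over the range of $S=A^\top\widetilde S$, where $\widetilde S$ has $2k$ Gaussian columns. From the minimizer $\widehat x^{(0)}$ they form $\widehat x^{(1)}=-\lambda^{-1}A^\top\nabla f(A\widehat x^{(0)})$. This takes three passes. Let $R_k:=\sigma_{k+1}+(k^{-1}\sum_{j>k}\sigma_j^2)^{1/2}$, where the $\sigma_j$ are the singular values of $A$. Their main result [1, Theorems 1 and 2] is that, if $\lambda\gtrsim\mu R_k^2$, then with high probability

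$$\frac{\|\widehat x^{(1)}-x^*\|}{\|x^*\|}\lesssim\sqrt{\frac\mu\lambda}\,R_k\cdot\min\Big\{1,\frac{\|\widehat x^{(0)}-x^*\|}{\|x^*\|}\Big\}.\tag{2}$$

*We show that three passes suffice to square the rate $\sqrt{\mu/\lambda}\,R_k$ and to replace its Frobenius norm by smaller Schatten norms. We also identify the optimal rate for any larger number of passes, including when the condition on $\lambda$ fails.*

Recovery through the dual variable goes back to Zhang et al. [3], who used oblivious sketches. For quadratic losses, sketched solutions can be refined by iteration or preconditioning [4]–[7], and recent work quantifies the benefit of redrawing the sketch [8]. For a general smooth loss and three passes, we know of no published guarantee stronger than (2). Our correction step is a nonlinear, dual form of the residual correction in [4]–[6]. Our low-rank approximations combine randomized subspace iteration, whose Schatten-norm bounds are known [9], [10], with the oblique projection of the generalized Nyström method [11], [12]. The new part of the upper bound is how these tools are scheduled and analyzed in the dual.

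Lower bounds for linear systems in terms of the total number of matrix-vector products are given in [15]. For rounds of block products, the closest arguments are those of Simchowitz, El Alaoui and Recht [13] and of Kacham and Woodruff [14]. They show that information about a spike planted in Gaussian noise grows at most geometrically. We apply their idea to a chain of spiked matrices, as in the chain constructions of optimization [16] and in pointer chasing [17]. The links of our chain are joined by the gradient of a convex loss, which acts as a deterministic randomness extractor in the spirit of [18].

### A. Notations and assumptions

Norms are Euclidean or spectral unless marked otherwise. The matrix $A$ has rank $\rho$ and thin SVD $U\Sigma V^\top$. We put $\sigma_j=0$ for $j>\rho$ and fix a target rank $1\le k<\rho$. For an orthogonal projector $P$, we write $P^\perp=I-P$. The letters $C,c$ denote positive universal constants whose values may change. Arithmetic is exact.

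Replacing $A$ by $\sqrt{\mu/\lambda}\,A$ and $f$ by $\lambda^{-1}f(\sqrt{\lambda/\mu}\,\cdot)$ leaves $x^*$ unchanged. From Section III on, we therefore take $\lambda=\mu=1$.

### B. Passes over the data

In a *pass of width $m$*, an algorithm chooses matrices $X$ and $Y$ with at most $m$ columns each and receives $AX$ and $A^\top Y$. One sweep over the entries of $A$, in any order, computes both products. The choices may be random and may depend on earlier passes. The algorithm knows $f$, $\lambda$ and $\mu$, and has no other access to $A$.

## II. An overview of the contributions

### A. Spectral residuals of higher order

For $t\ge1$, define the strong and weak residuals

$$\varepsilon_t:=\sqrt{\frac\mu\lambda}\Big(\sigma_{k+1}^{2t}+\frac1k\sum_{j>k}\sigma_j^{2t}\Big)^{\frac1{2t}},\qquad w_t:=\sqrt{\frac\mu\lambda}\,\max_{j>k}\,\sigma_j\Big(\frac jk\Big)^{\frac1{2t}}.$$

The rate in (2) equals $\varepsilon_1$ up to a factor $\sqrt2$.

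**Lemma 1.** *Both residuals are non-increasing in $t$, and $\varepsilon_t^2\le\varepsilon_{t-1}\varepsilon_{t+1}$ for $t\ge2$. Moreover,*

$$w_t\le\varepsilon_t\le w_t\,\big(1+\log(\rho/k)\big)^{\frac1{2t}}.\tag{3}$$

For a positive sequence $\varepsilon$, let $e_1=\varepsilon_1$, $e_2=\varepsilon_2$ and $e_t=\min\{\varepsilon_t,\varepsilon_t^2e_{t-2}\}$. Thus

$$e_t(\varepsilon)=\min_{1\le j\le t,\ t-j\text{ even}}\varepsilon_j\,\varepsilon_{j+2}^2\varepsilon_{j+4}^2\cdots\varepsilon_t^2.\tag{4}$$

Our rate for $p$ passes is

$$\Phi_p(\varepsilon):=e_p(\varepsilon)+\varepsilon_p\,e_{p-1}(\varepsilon).$$

### B. Main contribution

**Theorem 1 (Recovery error after $p$ passes).** *Let $p\ge3$ and $\varepsilon_p\le1$. Algorithm 1 makes $p$ passes of width $4k$ and solves $p$ smooth convex programs of dimension at most $2k$. With probability at least $1-Cpe^{-ck}$, its output satisfies*

$$\|\widehat x-x^*\|\le C^p\,\Phi_p(\varepsilon)\,\|x^*\|.$$

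*If $\varepsilon_1\le1$, then $\Phi_p(\varepsilon)$ is within a factor $3$ of*

$$\Psi_p:=\begin{cases}\varepsilon_2\,\varepsilon_4^2\varepsilon_6^2\cdots\varepsilon_p^2,&p\text{ even},\\ \varepsilon_2\,\varepsilon_4^2\varepsilon_6^2\cdots\varepsilon_{p-1}^2\,\varepsilon_p,&p\text{ odd}.\end{cases}$$

*In particular, three passes then give relative error $O(\varepsilon_2\varepsilon_3)$.*

The algorithm does not need to know the spectrum. The hypothesis $\varepsilon_p\le1$ is no restriction: otherwise $\Phi_p(\varepsilon)>1$, and the zero vector satisfies the bound.

**Theorem 2 (Lower bound for all algorithms).** *Let $p\ge3$, $m\ge1$ and $C^pm\le k<\rho$. For all $\lambda,\mu>0$, there is a convex $\mu$-smooth $f$ on $\mathbb R^n$ with the following property. For every randomized algorithm making $p$ passes of width $m$, there is a matrix $B\in\mathbb R^{n\times d}$ with $\sigma_j(B)\le\sigma_j$ for all $j>k$ on which*

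$$\frac{\|\widehat x-x^*\|}{\|x^*\|}\ge c^p\min\{1,\Phi_p(w)\}$$

*with probability at least $1/3$. Here $x^*\neq 0$ solves (1) with data matrix $B$.*

Hence $\min\{1,\Phi_p\}$ is the best possible guarantee in terms of the spectral tail. This holds up to the logarithm in (3), and up to factors depending only on $p$ in the error and the width. As in (2), the leading $k$ singular values are unrestricted.

### C. Comparison to existing work

Table I compares Theorem 1 with (2) and with its two refinements in [1]. It uses two spectra, for both of which $w_t\asymp\varepsilon_t$.

- *Polynomial decay:* $\sigma_j\asymp j^{-b}$ with $b>1/2$, and $\lambda/\mu=\sigma_{k_0}^2$. Then $\varepsilon_t\asymp(k_0/k)^b$.
- *Flat tail:* $\sqrt{\mu/\lambda}\,\sigma_j=\varsigma$ for $k<j\le\rho$. With $r=\rho/k$, we have $\varepsilon_t=w_t=\varsigma r^{1/(2t)}$.

**Table I.** Relative error when $\varepsilon_1$ is below a small constant.

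| Passes | Method | Rate | Polynomial | Flat |
|---|---|---|---|---|
| 3 | [1] | $\varepsilon_1$ | $(k_0/k)^b$ | $\varsigma r^{1/2}$ |
| 3 | Theorem 1 | $\varepsilon_2\varepsilon_3$ | $(k_0/k)^{2b}$ | $\varsigma^2r^{5/12}$ |
| 5 | [1], power method | $\varepsilon_3$ | $(k_0/k)^b$ | $\varsigma r^{1/6}$ |
| 5 | [1], iterative method | $\varepsilon_1^2$ | $(k_0/k)^{2b}$ | $\varsigma^2r$ |
| 5 | Theorem 1 | $\varepsilon_2\varepsilon_4^2\varepsilon_5$ | $(k_0/k)^{4b}$ | $\varsigma^4r^{3/5}$ |

Theorem 1 also applies where (2) does not. For instance,

$$\Phi_3(\varepsilon)=\varepsilon_2\varepsilon_3+\min\{\varepsilon_3,\varepsilon_1\varepsilon_3^2\}$$

is small exactly when $\varepsilon_2\varepsilon_3$ is small. For a flat tail, the optimal three-pass threshold is therefore $k\gg\rho\,\varsigma^{24/5}$, whereas (2) requires $k\gg\rho\,\varsigma^2$.

Our three passes use $16k+3$ matrix-vector products, against $4k+1$ in [1]. This constant factor does not affect Table I. It does matter for exponential decay, where we claim no gain at equal arithmetic cost.

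The last factor in (2) can be retained. One more vector in our third pass also produces $\widehat x^{(1)}$. Suppose that $\|\widehat x^{(1)}-x^*\|\le\vartheta\|\widehat x^{(0)}-x^*\|$ for a known $\vartheta\le1/2$. The triangle inequality gives

$$\|\widehat x^{(0)}-x^*\|\le2\|\widehat x^{(1)}-\widehat x^{(0)}\|\le3\|\widehat x^{(0)}-x^*\|.$$

So the ball with center $\widehat x^{(1)}$ and radius $2\vartheta\|\widehat x^{(1)}-\widehat x^{(0)}\|$ contains $x^*$. Projecting $\widehat x$ onto this ball preserves Theorem 1 and also gives error at most $4\vartheta\|\widehat x^{(0)}-x^*\|$.

## III. Smooth convex optimization with low-rank Gram surrogates

### A. An anchored low-dimensional program

Let $K=AA^\top$ and $z^*=\nabla f(Ax^*)$. The optimality condition for (1) gives $x^*=-A^\top z^*$ and $z^*=\nabla f(-Kz^*)$.

Take a surrogate $\widehat K=FF^\top$ and an *anchor* $y$ for which $Ky$ is known. With $h=(K-\widehat K)y$, define

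$$\alpha^*:=\operatorname*{argmin}_\alpha\Big\{f(F\alpha-h)+\frac12\|\alpha\|^2\Big\},\qquad Z(\widehat K,y):=\nabla f(F\alpha^*-h).$$

**Lemma 2.** *The error $\Delta=Z(\widehat K,y)-z^*$ satisfies*

$$\|\Delta\|^2+\Delta^\top\widehat K\Delta\le\langle\Delta,(K-\widehat K)(z^*-y)\rangle\le\|(K-\widehat K)(z^*-y)\|^2.$$

*Proof.* Write $z=Z(\widehat K,y)$. Since $\alpha^*=-F^\top z$, we have $z=\nabla f(-\widehat Kz-h)$. Co-coercivity of $\nabla f$ gives

$$\|\Delta\|^2\le\langle\Delta,Kz^*-\widehat Kz-h\rangle=\langle\Delta,(K-\widehat K)(z^*-y)-\widehat K\Delta\rangle.$$

This is the first inequality. It implies $\|\Delta\|\le\|(K-\widehat K)(z^*-y)\|$, and the second follows. ∎

### B. Surrogates from subspace iteration

Draw $X_0\in\mathbb R^{d\times2k}$ and $Y_0,\Gamma\in\mathbb R^{n\times2k}$ with independent $\mathcal N(0,1/(2k))$ entries. Set

$$Y_t=AX_{t-1},\qquad X_t=A^\top Y_{t-1},\qquad\ell_t:=\sigma_{k+1}(Y_t)^{1/t}.$$

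Let $Q_t$ hold the top $k$ left singular vectors of $Y_t$, and let $L_t=Q_tQ_t^\top$. Define the projector $L_t'$ from $X_t$ in the same way.

**Lemma 3.** *Fix an integer $t\ge1$ and a vector $z\in\mathbb R^n$. With probability at least $1-Ce^{-ck}$:*

*(a) $\ell_t\le3\varepsilon_t$;*

*(b) $\|K^{s/2}v\|\le C\ell_t^{s-t}\big(\|Y_t^\top v\|+\ell_t^t\|v\|\big)$ for all $v\in\mathbb R^n$ and $1\le s\le t$;*

*(c) if $t\ge2$, then $\ell_t^2\|L_tz\|+\|KL_t^\perp z\|\le C\ell_t\|A^\top z\|$.*

For $t\ge2$, define

$$\Pi_t:=\Gamma(Q_t^\top\Gamma)^\dagger Q_t^\top,\qquad\widehat A_t^\top:=L_t'A^\top\Pi_t,\qquad\widehat K_t:=\Big[\tfrac12\big(L_tK\Pi_t+\Pi_t^\top KL_t\big)\Big]_+,$$

where $[\cdot]_+$ sets negative eigenvalues to zero. These matrices have rank at most $k$. They are computable from $X_t$, $Y_t$, $A^\top\Gamma$ and $K\Gamma$.

**Lemma 4.** *For each $t\ge2$, with probability at least $1-Ce^{-ck}$,*

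$$\|A-\widehat A_t\|\le C\varepsilon_t,\qquad\|K-\widehat K_t\|\le C\ell_t^2,\qquad\|(K-\widehat K_t)z^*\|\le C\ell_t\|x^*\|.$$

### C. The algorithm

Multiplying an anchor by $K$ takes two passes, and the surrogate improves meanwhile. Anchoring at the estimate from pass $t-2$ multiplies its error by $O(\ell_t^2)$. Anchoring at zero gives error $O(\ell_t)\|x^*\|$. The algorithm keeps a computable error bound $b_t$ and takes the better option.

**Algorithm 1.** For $t=1,\dots,p$:

1. In one pass, compute $X_t$ and $Y_t$, together with $A^\top\Gamma$ if $t=1$, $A(A^\top\Gamma)$ if $t=2$, $A^\top z_{t-1}$ if $t\ge2$, and $A(A^\top z_{t-2})$ if $t\ge3$.
2. Update the dual estimate:
   - if $t=1$, set $z_1=Z(Y_1Y_1^\top,0)$ and $b_1=1+\ell_1$;
   - if $t\ge3$ and $\ell_tb_{t-2}\le1$, set $z_t=Z(\widehat K_t,z_{t-2})$ and $b_t=\ell_t^2b_{t-2}$;
   - otherwise, set $z_t=Z(\widehat K_t,0)$ and $b_t=\ell_t$.

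Return $\widehat x=-A^\top z_{p-1}-\widehat A_p^\top(z_p-z_{p-1})$.

The vector $z_1$ is the oblivious dual estimate of [3]. Apart from the low-dimensional programs, the algorithm takes $O(pk\operatorname{nnz}(A)+pk^2(n+d))$ operations. Appendix A proves Lemmas 1, 3 and 4 and Theorem 1.

## IV. Information-theoretic lower bounds

The hard matrix is block diagonal. Block $t$ hides a vector $\alpha_t$ which cannot be identified in $t$ passes. The loss maps $\alpha_t$ to a label $\beta_{t+2}$, which is the input of the next block. The following code ensures that partial knowledge of $\alpha_t$ reveals almost nothing about this label.

**Lemma 5.** *For all sufficiently large $N$, with $J=\lfloor e^{N/40}\rfloor$, there are sets $\mathcal C_1^N,\dots,\mathcal C_J^N$, each of $J$ unit vectors in $\mathbb R^N$, such that:*

*(i) any two of the $J^2$ vectors have inner product at most $1/2$;*

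*(ii) for every $i$ and every polynomial $Q$ of degree at most two, the fraction of $\mathcal C_i^N$ on which $Q>0$ is within $e^{-N/100}$ of the uniform measure of $\{Q>0\}$ on the sphere.*

### A. The hard instance

We may assume $w_p\le1$. Otherwise we divide all $\sigma_j$ by $w_p$, which shrinks the class of matrices and leaves $\min\{1,\Phi_p(w)\}$ equal to $1$. In particular, $\sigma_{k+1}\le w_p\le1$.

Choose $q\in\{p-1,p\}$ with $w_p^{p-q}e_q(w)\ge\Phi_p(w)/2$. Let $\mathcal T=\{t:0\le t\le q,\ q-t\text{ even}\}$, and let $t_0\in\{0,1\}$ be its least element.

*Parameters.* For $1\le t\le p$, let $n_t>k$ attain the maximum defining $w_t$, and set

$$N_t=\Big\lfloor\frac{n_t}{2p}\Big\rfloor,\qquad a_t=\min\Big\{w_t,\frac1{\sigma_{k+1}}\Big\},\qquad\theta_t=10^6\Big(\frac{n_t}k\Big)^{1/t}.$$

For $t<t'$, multiplying the optimality inequalities of $n_t$ and $n_{t'}$ gives $(n_t/n_{t'})^{1/t-1/t'}\ge1$. Thus $N_t$ is non-increasing. The hypothesis $k\ge C^pm$ makes every $N_t$ large enough for Lemma 5. Put $N_0=N_1$, $a_0=1/\sigma_{k+1}$ and $w_0=\theta_0=\infty$.

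*Blocks.* For $t\in\mathcal T$, take unit vectors $\alpha_t,\beta_t,\gamma_t\in\mathbb R^{N_t}$, called *secrets*. Take independent standard Gaussian $N_t\times N_t$ matrices $G_t,G_t'$, and let

$$M_t=a_t\Big(\beta_t\gamma_t^\top+\frac{G_t}{\sqrt{\theta_tN_t}}\Big),\qquad M_t'=a_t\Big(\alpha_t\gamma_t^\top+\frac{G_t'}{\sqrt{\theta_tN_t}}\Big).$$

Block $t$ of $B$ is the map $x_t\mapsto(-M_tx_t,M_t'x_t)$. We denote its dual coordinates by $(u_t,v_t)$.

There is also a terminal block, with index $\star=q+2$. It is the map $x_\star\mapsto-M_\star x_\star$, with dual coordinates $u_\star$.

- If $q=p-1$, then $M_\star$ has the same form as $M_t$, with secrets $\beta_\star,\gamma_\star$ and $(N_\star,a_\star,\theta_\star)=(N_p,a_p,\theta_p)$.
- If $q=p$, then $N_\star=a_\star=M_\star=1$, and the only secret is a sign $\beta_\star$.

In both cases $a_\star=w_p^{p-q}$. There are at most $p$ blocks, with at most $\rho$ rows and columns in total. We pad with zeros to size $n\times d$.

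*Distribution of the secrets.* The vector $\beta_{t_0}$ is fixed. Every later $\beta_t$ is uniform on $\mathcal B_t:=\mathcal C_1^{N_t}$, except that $\mathcal B_\star=\{\pm1\}$ when $q=p$. Every $\gamma_t$ is uniform on its sphere. These vectors are independent.

Since $N_{t+2}\le N_t$, we can assign to each $\beta\in\mathcal B_{t+2}$ its own set $\mathcal C_t(\beta)$ among the $\mathcal C_i^{N_t}$. Given the preceding vectors, the $\alpha_t$ are independent and uniform on $\mathcal C_t(\beta_{t+2})$.

*Loss.* Put $r_{t_0-2}=1$. For $t\in\mathcal T$, define

$$r_t=\frac{a_t^2}{a_t^2+10}\cdot\frac{r_{t-2}}{10},\qquad\mathcal K_t=\operatorname{conv}\big\{r_t(\alpha,\beta/10):\beta\in\mathcal B_{t+2},\ \alpha\in\mathcal C_t(\beta)\big\}.$$

Let $\mathcal K$ be the set of dual vectors with $u_{t_0}=\beta_{t_0}/10$, with $(v_t,u_{t+2})\in\mathcal K_t$ for all $t\in\mathcal T$, and with zero padding coordinates. Define

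$$f(y)=\max_{z\in\mathcal K}\Big\{\langle y,z\rangle-\frac12\|z\|^2\Big\}.$$

This function is convex, and its gradient is the projection onto $\mathcal K$, so it is $1$-smooth. It does not depend on the random secrets.

### B. The solution and its indistinguishability

Let $\tau=a_\star r_q/10$.

**Lemma 6.** *Suppose that every Gaussian matrix in the construction has norm at most three times the square root of its dimension. Then $\sigma_j(B)\le\sigma_j$ for all $j>k$, and*

$$\tau\ge c^p\min\{1,\Phi_p(w)\}\,\|x^*\|.$$

*If $q=p$, then $x^*_\star=\tau\beta_\star$. If $q=p-1$, then $\|x^*_\star-\tau\gamma_\star\|\le\tau/100$.*

**Lemma 7.** *For every deterministic algorithm making $p$ passes of width $m$, the following holds with probability at least $0.49$:*

$$\widehat x_\star\beta_\star\le0\quad\text{if }q=p,\qquad\qquad|\langle\widehat x_\star,\gamma_\star\rangle|\le\|\widehat x_\star\|/4\quad\text{if }q=p-1.$$

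Lemmas 5–7 are proved in Appendix B.

*Proof of Theorem 2.* By the Gaussian bound (5) below, the hypothesis of Lemma 6 fails with probability at most $2pe^{-N_p/2}\le0.01$. When it holds together with the event of Lemma 7, we have $\|\widehat x-x^*\|\ge0.9\tau$. This has probability at least $0.48$ for each value of the algorithm's random seed. By averaging, there is a fixed $B$ satisfying Lemma 6 on which it has probability at least $1/3$ over the seed. ∎

## V. Conclusion

For spectra with comparable weak and strong residuals, Theorems 1 and 2 determine the minimax recovery error for every $p\ge3$, up to factors depending on $p$ in the error and the width. For other spectra, the logarithm in (3) remains. The lower bound uses a non-separable loss and up to $p$ large singular values. It does not exclude faster rates for special losses, for a bounded leading spectrum, or under stronger access to the data.

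## Appendix A. Analysis of the algorithm

We use two standard bounds. For an $a\times b$ standard Gaussian matrix $G$, a fixed matrix $M$ and $u>0$, each of

$$\|MG\|\le\|M\|_F+(\sqrt b+u)\|M\|,\tag{5}$$

$$\sigma_b(G)\ge\sqrt a-\sqrt b-u\qquad(a\ge b)\tag{6}$$

fails with probability at most $e^{-u^2/2}$. See [9, Propositions 10.1 and 10.3] and [19, Theorem II.13]. In this appendix, "with high probability" means with probability at least $1-Ce^{-ck}$. By enlarging $C$, we may assume $k\ge10$ in all such statements.

### A. Proof of Lemma 1

Monotonicity of $w_t$ is clear. We have

$$\varepsilon_t=\sigma_{k+1}\Big(1+\frac1k\sum_{j>k}(\sigma_j/\sigma_{k+1})^{2t}\Big)^{1/(2t)}.$$

The base is at least one, and both the base and the exponent are non-increasing in real $t\ge1$. So $\varepsilon_t$ is non-increasing.

The number $\varepsilon_t$ is also the $L^{2t}$ norm of $(\sigma_j)_{j>k}$ for a fixed measure. Hölder's inequality gives $\varepsilon_{t-1}\varepsilon_{t+1}\ge\varepsilon_{t-1/t}^2\ge\varepsilon_t^2$.

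For $j>k$, we have $\sigma_j^{2t}j/k\le\sigma_{k+1}^{2t}+k^{-1}\sum_{i=k+1}^j\sigma_i^{2t}$, which gives $w_t\le\varepsilon_t$. Summing the bounds $\sigma_j^{2t}\le w_t^{2t}k/j$ gives the other half of (3). ∎

### B. Proof of Lemma 3

We drop the index $t$ from $Y_t,L_t,\ell_t$. Then $Y=U\Sigma^tG$, where $G=V^\top X_0$ for odd $t$ and $G=U^\top Y_0$ for even $t$. The matrix $G$ has independent $\mathcal N(0,1/(2k))$ entries. Since $\rho>k$, we have $\ell>0$ almost surely.

*Part (a).* Let the subscript $>k$ denote restriction to indices above $k$. By (5), with high probability,

$$\ell^t\le\|\Sigma_{>k}^tG_{>k}\|\le\frac{\|\Sigma_{>k}^t\|_F}{\sqrt{2k}}+2\sigma_{k+1}^t\le3\varepsilon_t^t.$$

*Part (b).* Since $\sigma^{2s}\le\ell^{2s-2t}\sigma^{2t}+\ell^{2s}$ for all $\sigma\ge0$, it suffices to treat $s=t$. Let $h=\lceil3k/2\rceil$. By (6), the first $\min\{h,\rho\}$ rows of $G$ have smallest singular value at least $c$ with high probability. This proves (b) if $\rho\le h$.

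If $\rho>h$, choose $\eta>0$ such that $D=\operatorname{diag}(\min\{1,\sigma_i^t/\eta\})$ satisfies $\operatorname{tr}D^2=h$. Then $\sigma_{h+1}^t\le\eta$, and (5) gives $\|DG\|\le C$ with high probability.

Split $\Sigma^tU^\top v=u'+u''$, where $u'$ contains the first $h$ coordinates. Then $u''=\eta D\bar u$ for some $\bar u$ with $\|\bar u\|\le\|v\|$. Hence $\|u''\|\le\eta\|v\|$ and $\|Y^\top v\|\ge c\|u'\|-C\eta\|v\|$. Therefore

$$\|K^{t/2}v\|\le C\big(\|Y^\top v\|+\eta\|v\|\big).$$

It remains to show that $\eta\le C\ell^t$. Let $G'$ consist of the first $k+1$ columns of $G$. Since $\Sigma^{2t}\succeq\eta^2D^2$,

$$\ell^{2t}\ge\eta^2\lambda_{\min}(G'^\top D^2G').$$

The diagonal of $D^2$ lies in $[0,1]^\rho$ and sums to the integer $h$. Thus $D^2=\mathbb E_IP_I$ for some distribution on coordinate projectors $P_I$ of rank $h$.

For each $I$, (6) gives $\lambda_{\min}(G'^\top P_IG')\ge c$ with high probability. By Markov's inequality, with high probability this holds for at least half of the mass of $I$. Concavity of $\lambda_{\min}$ then gives $\lambda_{\min}(G'^\top D^2G')\ge c/2$, as required.

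*Part (c).* If $v$ is in the range of $L^\perp$, then $\|Y^\top v\|\le\ell^t\|v\|$. So (b) implies

$$\|K^{s/2}L^\perp\|\le C\ell^s\qquad(1\le s\le t).\tag{7}$$

Split $z=z'+z''$, where $z'$ is the projection onto the left singular vectors of $A$ with $\sigma_i>\ell$. Then $\ell\|z'\|\le\|A^\top z\|$, and (7) gives the required bound for $z'$.

For $z''$ we need care, because the threshold $\ell$ depends on $G$. Let $g_i^\top$ be the rows of $G$, and put $S_j=\sum_{i\le j}\sigma_i(U^\top z)_ig_i$. The vector $S_\rho$ is Gaussian with covariance $\|A^\top z\|^2I/(2k)$. Lévy's maximal inequality gives $\max_j\|S_j\|\le2\|A^\top z\|$ with probability at least $1-2e^{-k}$.

The weights $\omega_i=(\sigma_i/\ell)^{t-1}\mathbf 1\{\sigma_i\le\ell\}$, with $\omega_{\rho+1}=0$, have total variation at most $2$ for every value of $\ell$. Summation by parts gives

$$\|Y^\top z''\|=\ell^{t-1}\Big\|\sum_i\omega_i(S_i-S_{i-1})\Big\|\le4\ell^{t-1}\|A^\top z\|.$$

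For $v=Lz''$, the definition of $L$ gives $\ell^t\|v\|\le\|Y^\top v\|\le\|Y^\top z''\|$. With (b), this yields $\ell^2\|v\|+\|Kv\|\le C\ell\|A^\top z\|$. Finally, $\|Kz''\|\le\ell\|A^\top z\|$ and $KL^\perp z''=Kz''-Kv$. ∎

### C. Proof of Lemma 4

Condition on $X_0,Y_0$ and drop the index $t$. Since $Q^\top\Gamma$ has full row rank almost surely, $L\Pi=L$. For a fixed matrix $M$ with $n$ columns and a fixed orthogonal projector $P$ of rank $k$, it follows that

$$M-PM\Pi=P^\perp M+PML^\perp(I-\Pi).$$

The matrix $PML^\perp$ has rank at most $k$. By (5) and (6), with high probability, $\|PML^\perp\Gamma\|\le3\|ML^\perp\|$ and $\|(Q^\top\Gamma)^\dagger\|\le C$. Thus

$$\|M-PM\Pi\|\le\|P^\perp M\|+C\|ML^\perp\|.\tag{8}$$

Take $(M,P)=(A^\top,L')$. Apply Lemma 3(a) and (7) with $s=1$ to both $A$ and $A^\top$. This gives the first claim.

Next take $(M,P)=(K,L)$. By (7) and (8), $\|K-LK\Pi\|\le C\ell^2$. Symmetrization does not increase this error. Since $K\succeq0$, the symmetrized matrix has no eigenvalue below $-C\ell^2$. Taking its positive part therefore at most doubles the bound, which gives the second claim.

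Finally, $\Pi=\Pi L$ implies $\widehat KL^\perp=0$. Hence

$$(K-\widehat K)z^*=(K-\widehat K)Lz^*+KL^\perp z^*.$$

Lemma 3(c), with $\|A^\top z^*\|=\|x^*\|$, gives the third claim. ∎

### D. Proof of Theorem 1

Work on the event that Lemmas 3 and 4 hold for all $t\le p$ and that $\|Y_1^\top z^*\|=\|X_0^\top x^*\|\le2\|x^*\|$. This event has probability at least $1-Cpe^{-ck}$. Write $\Delta_t=z_t-z^*$.

*Dual errors.* For $t=1$, Lemma 2 and Lemma 3(b) give

$$\|\Delta_1\|^2+\|Y_1^\top\Delta_1\|^2\le\big(\|A^\top\Delta_1\|+2\|Y_1^\top\Delta_1\|\big)\|x^*\|\le C\big(\|Y_1^\top\Delta_1\|+\ell_1\|\Delta_1\|\big)\|x^*\|.$$

Hence $\|\Delta_1\|\le Cb_1\|x^*\|$.

For $t\ge2$, let $\zeta_t=\|(K-\widehat K_t)(z^*-y)\|$, where $y$ is the anchor used at step $t$. Lemma 2 gives $\|\Delta_t\|\le\zeta_t$. By Lemma 4, $\zeta_t\le C\ell_t\|x^*\|$ if $y=0$, and $\zeta_t\le C\ell_t^2\|\Delta_{t-2}\|$ if $y=z_{t-2}$. The latter uses only an operator norm bound, so the anchor may depend on the sketches. By induction, $\zeta_t\le C^tb_t\|x^*\|$.

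Let $e_t'$ obey the recursion defining $e_t(\varepsilon)$, but with $e_1'=1+\varepsilon_1$. For $t\ge3$, we have $b_t=\min\{\ell_t,\ell_t^2b_{t-2}\}$. Lemma 3(a) therefore gives $b_t\le3^te_t'$ for all $t\le p$.

*Primal error.* We have

$$\widehat x-x^*=-A^\top\Delta_p+(A-\widehat A_p)^\top(\Delta_p-\Delta_{p-1}).$$

Lemmas 2 and 4 give

$$\|A^\top\Delta_p\|^2\le\Delta_p^\top\widehat K_p\Delta_p+C\varepsilon_p^2\|\Delta_p\|^2\le C\zeta_p^2,$$

where we used $\varepsilon_p\le1$. Consequently,

$$\|\widehat x-x^*\|\le C^p\Phi_p'\|x^*\|,\qquad\Phi_p':=e_p'+\varepsilon_pe_{p-1}'.$$

*Comparison of the rates.* If $\varepsilon_1>1$, then $e_t'\le2e_t$, so $\Phi_p'\le2\Phi_p$.

Suppose that $\varepsilon_1\le1$. For even $t$, we have $e_t'=e_t=\varepsilon_2\varepsilon_4^2\cdots\varepsilon_t^2$. For odd $t\ge3$, Lemma 1 gives

$$e_t'\le2\varepsilon_3^2\varepsilon_5^2\cdots\varepsilon_t^2\le2(\varepsilon_2\varepsilon_4)(\varepsilon_4\varepsilon_6)\cdots(\varepsilon_{t-1}\varepsilon_{t+1})=2e_{t-1}\varepsilon_{t+1}.$$

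Apply this with $t=p$ if $p$ is odd, and with $t=p-1$ if $p$ is even. In both cases, $\Psi_p\le\Phi_p\le\Phi_p'\le3\Psi_p$. ∎

## Appendix B. Analysis of the hard instance

### A. Proof of Lemma 5

Draw all $J^2$ vectors independently and uniformly from the sphere. By the spherical cap bound, a given pair violates (i) with probability at most $e^{-N/8}$. The union bound $J^4e^{-N/8}$ tends to zero.

For a class of VC dimension $D$ and $J$ independent samples, the Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation above $\eta$ by $8(J+1)^De^{-J\eta^2/32}$. The sets $\{Q>0\}$ have VC dimension at most the dimension of the space of polynomials, which is at most $(N+1)^2$. See [20, Chapters 12 and 13] for both facts. Thus (ii) fails with probability at most

$$8J(J+1)^{(N+1)^2}\exp\big(-Je^{-N/50}/32\big),$$

which also tends to zero. ∎

### B. Proof of Lemma 6

*Spectrum.* The noise in $M_t$ or $M_t'$ has norm at most $\nu_t=3a_t/\sqrt{\theta_t}$. We have $\nu_0=0$. For $t\ge1$, the choice of parameters gives

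$$\nu_t\le0.003\min\{\sigma_{n_t},\,a_t,\,1/a_t\}.\tag{9}$$

Each block is a rank-one matrix plus noise of rank at most $N_t$ and norm at most $\sigma_{n_t}$. For a noisy terminal block, read $t=p$ here.

Fix $j>k$. Remove all rank-one parts, and remove the noise of the blocks with $n_t<j$. The removed matrix has rank at most $p+j/2<j$. The remainder is block diagonal with norm at most $\sigma_j$. Hence $\sigma_j(B)\le\sigma_j$.

*Solution.* Define $z\in\mathcal K$ by $u_t=r_{t-2}\beta_t/10$ and $v_t=r_t\alpha_t$, and put $x=-B^\top z$. For $t\in\mathcal T$, we have $x_t=M_t^\top u_t-M_t'^\top v_t$ and $r_{t-2}/10=r_t(1+10/a_t^2)$. By (9),

$$\Big\|x_t-\frac{10r_t}{a_t}\gamma_t\Big\|\le\nu_tr_t\Big(2+\frac{10}{a_t^2}\Big)\le\frac{0.04\,r_t}{a_t}.\tag{10}$$

It follows that

$$\|M_t'x_t-10r_t\alpha_t\|\le0.1r_t,\qquad\|M_tx_t\|\le10.1r_t\le1.01r_{t-2}.$$

The terminal vector $x_\star=M_\star^\top u_\star$ has the form stated in the lemma. It satisfies $\|M_\star x_\star\|\le r_q$, because $a_\star\le1$.

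On the coordinates $(v_t,u_{t+2})$, the vector $Bx-z$ therefore equals $9r_t(\alpha_t,0)+g$ with $\|g\|\le2r_t$. Let $\xi=r_t(\alpha_t,\beta_{t+2}/10)$, and let $\xi'$ be any other generator of $\mathcal K_t$. By Lemma 5(i) and $\|\xi'-\xi\|\le2.1r_t$,

$$\langle9r_t(\alpha_t,0)+g,\ \xi'-\xi\rangle\le-4.5r_t^2+4.2r_t^2<0.$$

Thus $z$ is the projection of $Bx$ onto $\mathcal K$, that is, $z=\nabla f(Bx)$. Together with $x=-B^\top z$, this proves $x=x^*$.

*Norm.* For $t\in\mathcal T$, let $h_t=a_t\prod_{i\in\mathcal T,\,i>t}\min\{1,a_i^2\}$. Since $r_i\ge r_{i-2}\min\{1,a_i^2\}/110$, (10) gives $\|x_t\|\le C^pr_q/h_t$. We claim that

$$h_t\ge\min\{e_q(w),1/w_p\}.\tag{11}$$

Note that $a_i=w_i$ when $w_i\le1$, and $a_i\ge1$ otherwise. Let $s$ be the first index in $\mathcal T$ with $s\ge t$ and $w_s\le1$.

- If there is no such index, then $h_t=a_t\ge\min\{w_q,1/w_p\}$, and $w_q\ge e_q(w)$.
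- If $s=t$, then $h_t$ is one of the terms in the minimum (4).
- If $s>t$, then $h_t\ge\min\{w_{s-2},1/w_s\}\,w_s^2w_{s+2}^2\cdots w_q^2$. Whichever value the minimum takes, this is a term in (4).

This proves (11). Since $a_\star\ge w_p$, we obtain

$$\|x^*\|\le1.01\tau+\sum_{t\in\mathcal T}\|x_t\|\le\frac{C^p\tau}{\min\{1,a_\star e_q(w)\}}.$$

The choice of $q$ completes the proof. ∎

### C. Proof of Lemma 7

We give the algorithm the products with each $M_t$ and $M_t'$ separately, which can only help it. We also pad its queries, so that after $s$ passes the left and right query spaces of each noisy matrix have dimension exactly $sm$. Let $T_s$ be the transcript of the first $s$ passes.

**Step 1: change of measure.** Let $H=S+G$, where $S$ is fixed and $G$ is standard Gaussian in a Euclidean space. Suppose that orthonormal directions $F_1,F_2,\dots$ are chosen adaptively, and that we read a fixed number of values $y_i=\langle F_i,H\rangle$. Put $\eta_i=\langle F_i,S\rangle$, and call $\Xi=\sum_i\eta_i^2$ the *energy*.

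By Gaussian conditioning, the $y_i-\eta_i$ are independent standard normal variables. The law of the readings therefore has density

$$\Lambda=\exp\Big(\sum_i\eta_iy_i-\Xi/2\Big)$$

with respect to their law $\mathbb P^0$ when $S=0$. Moreover, $\mathbb E[\Lambda e^{-\Xi}]=\mathbb E\exp\big(\sum_i\eta_i(y_i-\eta_i)-\Xi/2\big)=1$. Markov's inequality gives, for $E>0$,

$$\mathbb P(\Lambda>e^{2E},\ \Xi\le E)\le e^{-E}.\tag{12}$$

Hence, for every event $\mathcal D$ determined by the readings,

$$\mathbb P(\mathcal D,\ \Xi\le E)\le e^{2E}\,\mathbb P^0(\mathcal D)+e^{-E}.\tag{13}$$

We apply these facts to one or both matrices of a block, conditionally on all secrets and all other matrices. After rescaling, such a matrix has the form $H=\sqrt{\theta N}\,\beta\gamma^\top+G$. If $P$ and $P'$ project onto its left and right query spaces, the algorithm has read $H-P^\perp HP'^\perp$. The energy of this matrix is then at most

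$$\theta N\big(\|P\beta\|^2+\|P'\gamma\|^2\big).\tag{14}$$

**Step 2: growth of the energy.** Fix a noisy block with parameters $N=N_t$ and $\theta=\theta_t$, where $t=p$ for the terminal block. Let $\Xi_s$ be its total energy after $s$ passes, so that $\Xi_0=0$. Put $E_s=10pm(64\theta)^s$. Since $k\ge C^pm$,

$$10pm\le E_s\le10pm\,(64\cdot10^6)^p\,\frac{n_t}k\le\frac N{300}\qquad(0\le s\le t).$$

Call a secret $v$ of this block *free* if it is independent of the secrets of all other blocks, and is uniform on the sphere or on a fixed set from Lemma 5.

Let $P$ be a fixed projector of rank at most $pm$. For $v$ uniform on the sphere and $g$ standard Gaussian, Jensen's inequality gives

$$\mathbb E\,e^{N\|Pv\|^2/4}\le\mathbb E\,e^{\|Pg\|^2/4}\le2^{pm/2}.$$

Thus $N\|Pv\|^2>16E_s$ has probability at most $e^{-3E_s}$. By Lemma 5(ii), it has probability at most $2e^{-3E_s}$ for any free $v$.

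If the spikes of the block are erased, then $T_s$ is independent of a free secret. Average (13) over the variables on which we conditioned. For every free $v$, every $s\le t$, and every projector $P$ of rank at most $pm$ determined by $T_s$, we get

$$\mathbb P\big(N\|Pv\|^2>16E_s,\ \Xi_s\le E_s\big)\le3e^{-E_s}\le3e^{-10p}.\tag{15}$$

The query spaces of pass $s+1$ are determined by $T_s$. By (14), four bounds of the form $N\|Pv\|^2\le16E_s$ imply $\Xi_{s+1}\le E_{s+1}$. So if all secrets of the block are free, induction gives

$$\mathbb P(\Xi_s>E_s)\le12s\,e^{-10p}\qquad(s\le t).\tag{16}$$

**Step 3: joining the blocks.** For $t\in\mathcal T\cup\{q+2\}$, let $\mathbb P_t$ be the distribution in which every $\alpha_i$ with $i\ge t$ is replaced by an independent uniform unit vector. The true distribution is $\mathbb P_{q+2}$.

For $t\in\mathcal T$, let $\delta_t$ be the total variation distance between the laws of

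$$(T_t,\ \text{all secrets except }\alpha_t)$$

under $\mathbb P_t$ and $\mathbb P_{t+2}$. The secrets in this list have the same law in both cases, so $\delta_0=0$. Set $\delta_{-1}=0$. We prove that

$$\delta_t\le\delta_{t-2}+(12t+2)e^{-10p}\qquad(t\in\mathcal T,\ t\ge1).\tag{17}$$

For $t\ge2$, all secrets of block $t$ are free under $\mathbb P_{t-2}$. The energy $\Xi_{t-1}$ of this block is a function of these secrets and of $T_{t-2}$. By (16) and the definition of $\delta_{t-2}$,

$$\mathbb P_t(\Xi_{t-1}>E_{t-1})\le\delta_{t-2}+12(t-1)e^{-10p}.$$

This also holds for $t=1$, because $\Xi_0=0$.

Under $\mathbb P_t$, the secrets $\alpha_t$ and $\gamma_t$ are free. Let $\Xi'$ be the energy of $M_t'$ alone after $t$ passes. Applying (15) with $s=t-1$ to these two secrets, and then (14), gives

$$\mathbb P_t(\Xi'>E_t)\le\delta_{t-2}+12t\,e^{-10p}.\tag{18}$$

Now condition on all secrets except $\alpha_t$ and on all matrices except $M_t'$. These variables have the same law under $\mathbb P_t$ and $\mathbb P_{t+2}$. Given them, $T_t$ is a function of the readings $y$ of $M_t'$. Let $\Lambda_\alpha(y)$ be the density of these readings when $\alpha_t=\alpha$.

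We must compare the mixtures $\pi[\Lambda]$ and $\widehat\pi[\Lambda]$, where $\pi$ averages over $\alpha$ in the sphere and $\widehat\pi$ averages over $\alpha\in\mathcal C_t(\beta_{t+2})$. For fixed $y$, the directions $F_i$ are fixed and each $\eta_i$ is linear in $\alpha$. Hence $\log\Lambda_\alpha(y)$ is a polynomial of degree at most two in $\alpha$.

Put $R=e^{2E_t}$. Since $\min\{\Lambda,R\}=\int_0^R\mathbf 1\{\Lambda>u\}\,du$, Lemma 5(ii) gives, for every $y$,

$$\pi[\Lambda]-\widehat\pi[\Lambda]\le Re^{-N/100}+\pi[\Lambda\mathbf 1\{\Lambda>R\}].$$

Integrate the positive part against $\mathbb P^0$ and remove the conditioning. Using $E_t\le N/300$ and (12), we obtain

$$\delta_t\le e^{-E_t}+\mathbb P_t(\Lambda>R)\le2e^{-E_t}+\mathbb P_t(\Xi'>E_t).$$

With (18), this proves (17). Summing gives $\delta_q\le14p^2e^{-10p}<10^{-3}$.

**Step 4: the terminal block.** Suppose that $q=p$. Under $\mathbb P_p$, the sign $\beta_\star$ is independent of $B$, and hence of $T_p$. Under the true distribution, the event $\widehat x_\star\beta_\star\le0$ therefore has probability at least $1/2-\delta_p\ge0.49$.

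Suppose that $q=p-1$. Both terminal secrets are free under $\mathbb P_q$. The terminal energy $\Xi_p$ is a function of these secrets and of $T_q$. By (16), the true probability of $\Xi_p>E_p$ is at most $\delta_q+12pe^{-10p}$.

The secret $\gamma_\star$ is free under the true distribution as well. Apply (15) with $s=p$ and with $P$ the projector onto the span of $\widehat x_\star$. With probability at least $0.99$,

$$\|P\gamma_\star\|^2\le\frac{16E_p}{N_p}\le\frac{16}{300}<\frac1{16}.$$

This is the claimed bound. ∎
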